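# THE PRICE OF NOT EXTRAPOLATING: MINIMAX MATCHING WITHOUT OVERLAP

Claude

*Autonomous unpublished manuscript*

Matching requires the weights on control units to be nonnegative, whereas minimax estimators of treatment effects generally use negative weights to extrapolate. We determine what the requirement costs when nothing is assumed about overlap. For Matérn, Hölder, and Besov outcome models of any finite smoothness, generalized optimal matching on the simplex is within a constant factor of the best signed weights, on every configuration of controls and at every noise level. The only condition is that the target covariate distribution be *spread*, that is, not concentrated near a hyperplane at any location or scale. Gaussian and uniform distributions are spread. Consequently, up to a constant factor and the sampling error of the treated covariates, Matérn kernel optimal matching is minimax among all estimators and its bias-aware intervals are as short as any valid ones. Among doubling distributions, spread is also necessary once the model has more than one continuous derivative. Finite smoothness is necessary too. Finally, we compute the minimax error from local counts of controls. Matching with replacement attains it, while matching without replacement obeys a different formula and can be polynomially slower.

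**1. Introduction.** A matching estimator compares the treated units with a weighted average of controls. Its weights are nonnegative, so the comparison is between two groups of real units and the imputed outcome stays within the range of the observed ones. Kallus [1] placed optimal matching [2] and many related methods in one family, generalized optimal matching (GOM), whose weights minimize worst-case error over a ball of outcome functions. He recommended its kernel version (KOM) with weights in the simplex, and argued that this restriction matters most when overlap is poor. But poor overlap is also where negative weights look most useful. Regression and augmented estimators use them to reach regions with few controls, and whether to allow them is usually presented as a trade-off [3, 4].

Existing theory does not say how much is at stake. Signed weights are minimax up to a constant on every design [5, 6]. For kernel classes, estimators without a sign restriction are efficient under overlap [7] and instance optimal without it [8]. The $\sqrt n$ guarantees for nonnegative weights in [1, Thm. 13] and [9] assume overlap. Without overlap, nonnegative weights are understood for Lipschitz outcomes, where the minimax estimator is itself a form of matching [6]. For smoother outcomes one might expect a loss, since a nonnegative kernel cannot cancel bias beyond second order. For pair matching without replacement, a local shortage of controls causes inconsistency [10], and even abundant controls can leave a non-negligible bias from dimension four onward [11].

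In this paper, we show that under a mild geometric condition on the target population, negative weights improve the error by at most a constant factor. This holds at every finite smoothness and however the controls are placed. We first show that the worst-case price of nonnegativity, for a general GOM norm, is exactly the best constant in a functional inequality that does not involve the controls. We then prove that inequality, and show that its hypotheses cannot be dropped. Finally, we compute the error of Matérn KOM for signed, simplex, multisubset, and subset weights. Of these restrictions, only the ban on reusing controls changes the rate.

The closest mathematical precedents concern noiseless quadrature. Krieg and Sonnleitner [12] characterize the error of the best *signed* rule for Sobolev functions and Lebesgue measure on arbitrary nodes. Positive rules on scattered nodes are obtained by duality in [13], with an accuracy governed by the single largest gap between nodes. We obtain positive rules that are optimal for each set of nodes, with noise and for general target measures. Our passage from hyperplanes to polynomials is a version, for measures, of an idea from the theory of local Markov inequalities [14]. Our counting of dyadic cubes is modeled on the Fefferman–Phong analysis of Schrödinger operators [15].

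**2. The Price of Nonnegativity.** In this section we define the price and characterize it for general norms.

2.1. *Setting.* We observe covariates $X_i$, treatments $T_i\in\{0,1\}$, and outcomes $Y_i=Y_i(T_i)$. The control and treated groups $\mathcal T_0,\mathcal T_1$ have sizes $n_0,n_1$. We assume ignorability and write $f_0(x)=\mathbb E[Y(0)\mid X=x]$. The estimand and the weighting estimator are

$$\mathrm{SATT}=\tfrac1{n_1}\sum_{i\in\mathcal T_1}(Y_i(1)-Y_i(0)),\qquad \hat\tau_W=\tfrac1{n_1}\sum_{i\in\mathcal T_1}Y_i-\sum_{i\in\mathcal T_0}W_iY_i .$$

Let $N=\sum_{i\in\mathcal T_0}\delta_{X_i}$ count the controls, and let $Q_n$ be the empirical distribution of the treated covariates. We write $\mu f=\int f\,d\mu$ and $f_+=\max(f,0)$.

Let $\mathcal F$ be a linear space of functions containing the constants. Let $\|\cdot\|$ be a seminorm on $\mathcal F$ that vanishes on constants, like the quotient norm of [1]. For a target distribution $Q$ that integrates $\mathcal F$, and $\lambda>0$, define

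$$\mathfrak B(W)=\sup_{\|f\|\le1}\Big\{Qf-\sum_{i\in\mathcal T_0}W_if(X_i)\Big\},\qquad \mathfrak E_Q^2(\mathcal W)=\inf_{W\in\mathcal W}\big\{\mathfrak B^2(W)+\lambda\|W\|_2^2\big\}.$$

GOM solves this problem with $Q=Q_n$. Suppose that $\|f_0\|\le\gamma$, that the residual variances are at most $\sigma^2$, and that $\lambda=\sigma^2/\gamma^2$. By [1, Cor. 4], its mean squared error conditional on the design satisfies

$$\mathrm{CMSE}(\hat\tau_W)\le\gamma^2\mathfrak E^2_{Q_n}(\mathcal W)+\sigma^2/n_1. \tag{2.1}$$

The weight spaces of [1] are

$$\mathcal W^{\rm subsets}\subseteq\mathcal W^{\rm multisubsets}\subseteq\mathcal W^{\rm simplex}\subseteq\mathcal W^{\rm general}.$$

They consist of uniform weights on a subset of controls, uniform weights on a multiset of at most $n_0$ controls, all probability vectors, and all real vectors.

DEFINITION 1. The *price of nonnegativity* $\Pi(Q)\in[1,\infty]$ is the least constant such that

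$$\mathfrak E_Q(\mathcal W^{\rm simplex})\le\Pi(Q)\,\mathfrak E_Q(\mathcal W^{\rm general})$$

for every $n_0$, every placement of the $n_0$ controls, and every $\lambda>0$.

Letting $\lambda\downarrow0$ gives the same inequality in the noiseless case.

2.2. *A Functional Characterization.* The controls can be eliminated from Def. 1.

THEOREM 1. *Suppose that for every $f\in\mathcal F$ there is $g\in\mathcal F$ with*

$$\|g\|\le C\|f\|,\qquad |g|\le Cf_+\ \text{everywhere},\qquad Qg\ge Qf. \tag{2.2}$$

*Then $\Pi(Q)\le C$. Conversely, suppose that $\{g\in\mathcal F:Qg=0,\ \|g\|\le1\}$ is compact under pointwise convergence. If $\Pi(Q)<\infty$, then (2.2) holds with $C=\Pi(Q)$.*

By weak compactness, the compactness condition holds for every reproducing kernel Hilbert space (RKHS) whose kernel is bounded on the support of $Q$.

EXAMPLE 1. For the Lipschitz seminorm, $g=f_+$ gives $\Pi(Q)=1$ for every $Q$. Now take a polynomial, exponential, or Gaussian kernel, and let $Q$ have a density and bounded support. Choose $f$ with $Qf>0$ that is negative on an open set. Any $g$ in (2.2) is analytic and vanishes on that set, so $g=0$. Hence $\Pi(Q)=\infty$.

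**3. Smooth Outcomes.** In this section we treat the models between these two extremes. Fix $1\le p\le\infty$ and $s>d/p$, and put $\nu=s-d/p$. Let $\|\cdot\|_{s,p}$ be the norm of the Besov space $B^s_{p,p}(\mathbb R^d)$. We take

$$\mathcal F=B^s_{p,p}+\mathbb R,\qquad \|f\|=\inf\{\|u\|_{s,p}:f-u\text{ is constant}\}.$$

Up to equivalence of norms, $p=2$ gives the Sobolev space $H^s$, which is the RKHS of the Matérn kernel with parameter $\nu$. The case $p=\infty$ with noninteger $s$ gives the Hölder space $C^s$. Once $s>1+1/p$, the function $f_+$ generally lies outside $\mathcal F$, so it cannot serve as $g$.

3.1. *Spread Distributions.* Let $B(x,h)$ denote the closed Euclidean ball.

DEFINITION 2. A distribution $Q$ on $\mathbb R^d$ is *$\kappa$-spread*, for $0<\kappa\le1$, if

$$Q\{y\in B(x,2h):\operatorname{dist}(y,H)\ge\kappa h\}\ \ge\ \kappa\,Q(B(x,h))$$

for every $x\in\mathbb R^d$, every $h\le1$, and every affine hyperplane $H$. It is *spread* if this holds for some $\kappa$.

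EXAMPLE 2. Suppose $Q$ has a density $q$, and that for some $c>0$ every $B(y,h)$ with $h\le1$ contains a ball of radius $ch$ on which $q\ge c\,q(y)$. Then $Q$ is spread: apply this property at a point $y\in B(x,h)$ where $q$ is at least its average over that ball. This covers nondegenerate Gaussian distributions. It also covers densities on a bounded Lipschitz domain that are comparable to a nonnegative power of the distance to the boundary.

Spread is preserved by finite mixtures, and by reweighting with a function bounded away from zero and infinity. In particular, the treated distribution is spread if the law of $X$ is spread and the propensity score is bounded *below*. The propensity score may equal one on an arbitrary set.

3.2. *Negative Weights Gain at Most a Constant.* The following is our main result.

THEOREM 2. *If $Q$ is $\kappa$-spread, then (2.2) holds with $g\ge0$ and a constant $C=C(d,s,p,\kappa)$. Hence, for every configuration of controls and every $\lambda\ge0$,*

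$$\mathfrak E_Q(\mathcal W^{\rm general})\le\mathfrak E_Q(\mathcal W^{\rm simplex})\le C\,\mathfrak E_Q(\mathcal W^{\rm general}).$$

The controls may be clustered, may leave gaps of any sizes, and may lie outside the support of $Q$. The second-order barrier for nonnegative kernels does not arise because the target is an average. To correct for a gap in the controls, one needs weights of both signs around it. When $Q$ is spread, the controls around the gap already carry positive weight on behalf of nearby treated units, and the negative corrections can be subtracted from that weight. The proof shows that this can be done at all locations and scales at once.

3.3. *Necessity.* Call $Q$ *doubling* if $Q(B(x,2h))\le C_0\,Q(B(x,h))$ for some $C_0$, all $x$ in its support, and all $h\le1$.

THEOREM 3. *Let $\nu>1$ and let $Q$ be doubling. Then $\Pi(Q)<\infty$ if and only if $Q$ is spread.*

This includes the Matérn kernels with $\nu=3/2$ and $\nu=5/2$ used in [1]. The obstruction in the proof is a regression discontinuity design: the target lies near a hyperplane and the controls lie on one side of it. For doubling targets, this is the only geometry in which extrapolation gains more than a constant.

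Finite smoothness is also needed, even among kernels that are not analytic.

THEOREM 4. *Let $\mathcal F$ be the constants plus the RKHS of a stationary kernel with spectral density $\varphi(|\omega|)$, where $\varphi$ is positive, bounded, and nonincreasing. Let $Q$ have a bounded density. If $\Pi(Q)<\infty$, then $\varphi(2\xi)\ge c\,\varphi(\xi)$ for some $c>0$ and all large $\xi$. In particular, $\varphi$ decays at most polynomially.*

Table 1 summarizes these results.

TABLE 1

| Outcome model | Target $Q$ | Price | See |
|---|---|---|---|
| Lipschitz | any | $1$ | Ex. 1 |
| Matérn, Hölder, Besov | spread | finite | Thm. 2 |
| The same, with $\nu>1$ | doubling, not spread | $\infty$ | Thm. 3 |
| Kernels of Thm. 4 with superpolynomial spectral decay | bounded density | $\infty$ | Thm. 4 |

3.4. *Estimation and Inference.* We now return to the target $Q_n$ and compare GOM with all estimators, including nonlinear ones. Fix the design. Suppose $Y_i(0)=f_0(X_i)+\epsilon_i$, where $\|f_0\|\le\gamma$ and the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$. Suppose the $Y_i(1)$ are independent of the $\epsilon_i$, with a law that does not depend on $f_0$.

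Let $\mathcal R$ be the minimax CMSE for SATT in this model. For $\alpha\le1/2$, let $\mathcal L$ be the infimum of expected length at $f_0=0$ over all intervals with coverage at least $1-\alpha$ throughout the model.

THEOREM 5. *Let $W$ be the GOM weights on the simplex with target $Q_n$ and $\lambda=\sigma^2/\gamma^2$. Let $Q$ be any distribution with $\Pi=\Pi(Q)<\infty$, and put $\Delta_n=\sup_{\|f\|\le1}|Q_nf-Qf|$. Then:*

*(a) $\sup_{\|f_0\|\le\gamma}\mathrm{CMSE}(\hat\tau_W)\le8\Pi^2(\mathcal R+\gamma^2\Delta_n^2)$.*

*(b) The interval*

$$\hat\tau_W\pm\Big\{\gamma\mathfrak B(W)+z_{1-\alpha/2}\,\sigma\big(\|W\|_2^2+1/n_1\big)^{1/2}\Big\}$$

*has coverage at least $1-\alpha$ and length at most $C_\alpha\Pi(\mathcal L+\gamma\Delta_n)$.*

The interval in (b) is the bias-aware interval of [1, Sec. 4.4] with a valid bound $\gamma$. The method does not need to know $Q$. For a Matérn kernel with unit diagonal and treated covariates drawn independently from $Q$, we have $\mathbb E\Delta_n^2\le1/n_1$. At fixed $\lambda$, the extra term is therefore of the order of $\sigma^2/n_1$, which every estimator incurs.

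The proof rests on the deterministic inequality

$$\mathfrak E_{Q_n}(\mathcal W^{\rm simplex})\le\Pi\,\big\{\mathfrak E_{Q_n}(\mathcal W^{\rm general})+2\Delta_n\big\}. \tag{3.1}$$

For the average effect in the whole sample, each arm is weighted toward the pooled covariates and $Q$ is the law of $X$. If that law is spread, (3.1) applies to each arm with no condition at all on the assignment mechanism.

**4. Rates for Kernel Optimal Matching.** In this section we compute the errors themselves. We use a Matérn kernel with unit diagonal, so $p=2$ and $s=\nu+d/2$. We assume that $Q$ is $\kappa$-spread with bounded support and that $\lambda\ge\lambda_0>0$. The constants in $\asymp$ depend only on the kernel, $d$, $\kappa$, $\lambda_0$, and the diameter of the support.

We treat two cases together. In *fixed design*, $\mu=N$. In *random design*, the controls are independent draws from an arbitrary distribution $P$, we put $\mu=n_0P$, and $\mathfrak E_Q^2$ is replaced by its expectation.

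4.1. *Matching with Replacement.* Let $\mathcal D$ be the family of half-open dyadic cubes $J$ with side $h_J\le1$. Let $bJ$ be the closed concentric cube with side $bh_J$. Call $J$ *sparse* if $h_J^{2\nu}\mu(3J)<\lambda$, and define

$$\Lambda_\lambda(\mu)=\sum_{J\in\mathcal D\ \text{sparse}}Q(J)^2h_J^{2\nu}.$$

A cube is sparse when the controls near it are too few to detect a bump of unit norm placed on it.

THEOREM 6. *In fixed and in random design,*

$$\mathfrak E_Q^2(\mathcal W^{\rm general})\asymp\mathfrak E_Q^2(\mathcal W^{\rm simplex})\asymp\mathfrak E_Q^2(\mathcal W^{\rm multisubsets})\asymp\frac\lambda{n_0}+\Lambda_\lambda(\mu).$$

The same formula gives the minimax risk when $f_0$ is fixed before the design is drawn.

COROLLARY 7. *In the model of Sec. 3.4, draw the control and treated covariates independently from $P$ and $Q$, and let $\lambda=\sigma^2/\gamma^2$. The minimax mean squared error for SATT, among all estimators that know $P$ and $Q$, is of order*

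$$\sigma^2/n_0+\sigma^2/n_1+\gamma^2\Lambda_\lambda(n_0P).$$

*KOM on the simplex or on multisubsets attains this order without knowing either distribution.*

4.2. *Matching without Replacement.* A subset of size $m$ can give a region no more than $1/m$ times its number of controls. This suggests the quantity

$$\Gamma_m(\mu)=\sum_{J\in\mathcal D:\ \mu(3J)<mQ(J)}Q(J)^2h_J^{2\nu}.$$

THEOREM 8. *In fixed and in random design,*

$$\mathfrak E_Q^2(\mathcal W^{\rm subsets})\asymp\inf_{0<m\le n_0}\Big\{\frac\lambda m+\Gamma_m(\mu)\Big\}.$$

For fixed $P$, $Q$, and $\lambda$, the right side is $O(1/n_0)$ exactly when $P(3J)\ge c\,Q(J)$ for some $c>0$ and all $J$. That is equivalent to $dQ/dP$ being bounded. So for subsets, the overlap assumption of [1] is necessary for a $\sqrt n$ rate of the worst-case conditional error.

EXAMPLE 3. Let $Q$ be uniform on $[0,1]^d$, let $P$ have density $(a+1)x_1^a$ there with $a>0$, and fix $\lambda$. A dyadic subcube of side $h$ at distance $t$ from $\{x_1=0\}$ has $\mu(3J)\asymp n_0h^d(t+h)^a$. With constants now also depending on $a$,

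$$\Lambda_\lambda(\mu)\asymp\int_0^1\min\big\{n_0^{-2s/(2s+a)},\,(n_0t^a)^{-1}\big\}\,dt,\qquad \Gamma_m(\mu)\asymp(m/n_0)^{(2s+1)/a}.$$

Table 2 gives the resulting orders of $\mathfrak E_Q^2$. Nonnegative weights make full use of the smoothness $s$, however large it is. Subsets lose the parametric rate for every $a>0$.

TABLE 2

| | Signed, simplex, or multisubset | Subset |
|---|---|---|
| $a<1$ | $n_0^{-1}$ | $n_0^{-(2s+1)/(2s+1+a)}$ |
| $a=1$ | $n_0^{-1}\log n_0$ | $n_0^{-(2s+1)/(2s+2)}$ |
| $a>1$ | $n_0^{-(2s+1)/(2s+a)}$ | $n_0^{-(2s+1)/(2s+1+a)}$ |

**5. Conclusion.** In this paper, we showed that when the outcome model asserts finite smoothness and the target population is spread, declining to extrapolate costs at most a constant factor, whatever the overlap. Larger gains from negative weights require either a model with more global structure or a target that is not spread. Declining to reuse controls, by contrast, can change the rate.

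The results have three limits. The constant in Thm. 2 is not optimized, and our bound on it grows quickly with $d$ and $s$. The necessity of spread is proved only for doubling targets and $\nu>1$. Finally, we take $\gamma$ and the kernel as given, so we make no claim about tuning them by marginal likelihood.

## APPENDIX A: PROOFS

We use the following minimax theorem [16, Ch. 6]. Let $L(x,y)$ be defined on a product of convex sets, convex and lower semicontinuous in $x$, and concave in $y$. If $L(\cdot,y_0)$ has compact sublevel sets for some $y_0$, then $\min_x\sup_yL=\sup_y\inf_xL$.

PROOF OF THM. 1. We have

$$\mathfrak B^2(W)=\sup_{f\in\mathcal F}\Big\{2Qf-2\sum_iW_if(X_i)-\|f\|^2\Big\},$$

which is infinite unless the weights sum to one. Add $\lambda\|W\|_2^2$, exchange the infimum and supremum, and minimize over $\mathbb R^{n_0}$ or $\mathbb R_+^{n_0}$. This gives

$$\begin{aligned}\mathfrak E_Q^2(\mathcal W^{\rm general})&=\sup_f\{2Qf-\|f\|^2-\lambda^{-1}N(f^2)\},\\ \mathfrak E_Q^2(\mathcal W^{\rm simplex})&=\sup_f\{2Qf-\|f\|^2-\lambda^{-1}N(f_+^2)\}.\end{aligned}\tag{A.1}$$

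Optimizing over positive multiples of $f$, each value is also the supremum of $(Qf)_+^2$ divided by the sum of the two subtracted terms.

Given $f$ and $g$ as in (2.2), the first objective at $g/C^2$ is at least $C^{-2}$ times the second objective at $f$. Hence $\Pi(Q)\le C$.

For the converse, write $\Pi=\Pi(Q)$. If $Qf\le0$, take $g=0$. Otherwise rescale so that $Qf=1$. The ratio form of (A.1) gives

$$\inf_{g:\,Qg=1}\{\|g\|^2+\eta(g^2)\}\le\Pi^2\{\|f\|^2+\eta(f_+^2)\}$$

for every $\eta=N/\lambda$. By approximation from above with rational masses, it holds for every finitely supported measure $\eta\ge0$. Apply the minimax theorem to

$$L(g,\eta)=\|g\|^2+\eta(g^2-\Pi^2f_+^2),$$

whose sublevel sets in $\{Qg=1\}$ are compact at $\eta=0$. We obtain a single $g$ with $Qg=1$ and $L(g,\eta)\le\Pi^2\|f\|^2$ for all $\eta$. Taking $\eta=0$, and then $\eta=t\delta_x$ with $t\to\infty$, gives (2.2). $\square$

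We next record three standard facts about Besov spaces [17, Ch. 1]. Fix an integer $k>s$. For $c=(c_J)_{J\in\mathcal D}$, write $|c|_\nu=\|(h_J^{-\nu}c_J)_J\|_{\ell^p}$.

**(F1)** Fix $A\ge1$. If $h_J<1/A$, let $t_J$ be the error of the best uniform approximation to $u$ on $AJ$ by polynomials of degree less than $k$. Otherwise let $t_J=\sup_{AJ}|u|$. Then $|t|_\nu\le C_A\|u\|_{s,p}$.

**(F2)** If $a_J$ is supported in $5J$ and $|\partial^\beta a_J|\le h_J^{-|\beta|}$ for $|\beta|\le k$, then $\|\sum_Jc_Ja_J\|_{s,p}\le C|c|_\nu$.

**(F3)** Every $u\in B^s_{p,p}$ is continuous, with $\sup|u|\le C\|u\|_{s,p}$. Its $k$th difference with step $v$ is at most $C|v|^\nu\|u\|_{s,p}$ in absolute value.

Here (F2) is the atomic decomposition theorem, which needs no moment conditions because $s>0$. Fact (F3) is the embedding into $B^\nu_{\infty,\infty}$.

To verify this form of (F1), expand $u$ in compactly supported $C^k$ wavelets normalized in the supremum norm. Let $w_j$ be $2^{j\nu}$ times the $\ell^p$ norm of the level-$j$ coefficients, so that $\|w\|_{\ell^p}\lesssim\|u\|_{s,p}$. On a cube of level $i$, replace the levels $j<i$ by Taylor polynomials and discard the others. The $\ell^p$ norm of $h_J^{-\nu}t_J$ over level $i$ is then at most

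$$C_A\sum_{j<i}2^{-(i-j)(k-s)}w_j+C_A\sum_{j\ge i}2^{-(j-i)\nu}w_j .$$

On the finitely many levels with $h_J\ge1/A$, discard all terms instead. Young's inequality gives (F1).

Fix smooth bumps $0\le\psi_J\le1$, all rescalings of one function, with $\psi_J=1$ on $J$ and support in $2J$. Let $\hat J$ be the dyadic parent of $J$. A family has *bounded overlap* if no point lies in more than a constant number of its members. For the proof of Thm. 2 we use four lemmas.

LEMMA 9. *Let $b\in\{3,4\}$ and $\mathcal C\subseteq\mathcal D$. Suppose that $J\in\mathcal C$, $J'\in\mathcal D$, and $bJ'\subseteq bJ$ imply $J'\in\mathcal C$. Then the maximal cubes of $\mathcal C$ are disjoint, and their dilates $(b-1)J$ have overlap bounded in terms of $d$.*

PROOF. Distinct maximal dyadic cubes are disjoint. Suppose $(b-1)J$ meets $(b-1)J'$ and $h_{J'}\le h_J/16$. Then $b\hat J'$ meets $(b-1)J$ and has side at most $h_J/2$, so it lies in $bJ$. Thus $\hat J'\in\mathcal C$, and $J'$ is not maximal. The dilates through a point therefore have at most four sizes, with boundedly many of each. $\square$

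For a polynomial $\pi$ of degree less than $k$, put $[\pi]_{x,r}=\max_\beta r^{|\beta|}|\partial^\beta\pi(x)|$.

LEMMA 10. *Let $Q$ be $\kappa$-spread. There is $\theta=\theta(d,k,\kappa)>0$ with the following property. If $r\le1$, $Q(B(x,r))>0$, and $\pi$ has degree less than $k$, then there is a ball $K$ of radius at least $\theta r$ whose concentric double $2K$ lies in $B(x,3r)$, and for which*

$$Q(K)\ge\theta\,Q(B(x,r)),\qquad \min_{2K}|\pi|\ge\theta\,[\pi]_{x,r}.$$

PROOF. Rescale so that $x=0$, $r=1$, and $[\pi]_{0,1}=1$; the case $\pi=0$ follows from the case $\pi=1$. Put $q=Q(B(0,1))$. By equivalence of norms on polynomials, there are constants $L\ge1$ and $a_0\in(0,1]$ with two properties. The gradient and Hessian of every $\partial^\beta\pi$ have norm at most $L$ on $B(0,3)$. At every point of $B(0,1)$, some $\partial^\beta\pi$ has absolute value at least $a_0$. Define

$$\rho_j=\kappa a_j/(8L),\qquad a_{j+1}=\kappa a_j\rho_j/2 .$$

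Any subset of a unit ball is covered by $(3/\rho)^d$ balls of radius $\rho\le1$ centered in that subset. So we can choose $y_0\in B(0,1)$ and a multi-index $\beta_0$ such that, for $j=0$,

$$Q(B(y_j,\rho_j))\gtrsim q,\qquad |\partial^{\beta_j}\pi(y_j)|\ge a_j. \tag{A.2}$$

Suppose (A.2) holds with $\beta_j\ne0$. Lower one entry of $\beta_j$ by one to obtain $\beta_{j+1}$. The affine Taylor approximation of $\partial^{\beta_{j+1}}\pi$ at $y_j$ has gradient of norm at least $a_j$. Its error on $B(y_j,2\rho_j)$ is at most $2L\rho_j^2=\kappa a_j\rho_j/4$. Apply Def. 2 to the zero set of this affine function. We get a subset of $B(y_j,2\rho_j)$, of mass $\gtrsim q$, on which $|\partial^{\beta_{j+1}}\pi|\ge a_{j+1}$. Covering this subset by balls of radius $\rho_{j+1}$ gives a point $y_{j+1}$ satisfying (A.2).

Since $\sum_j2\rho_j\le1$, all centers lie in $B(0,2)$. After fewer than $k$ steps we reach $\beta_j=0$. Take $K=B(y_j,\rho_j)$. On $2K$ we have $|\pi|\ge a_j-2L\rho_j\ge a_j/2$. $\square$

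The next lemma controls how often the same mass is used at different scales. It does not require $Q$ to be doubling.

LEMMA 11. *Let $\mathcal I\subseteq\mathcal D$, and let $B(x_I,r_I)$ be the ball circumscribing $I$. Suppose each $I\in\mathcal I$ has a ball $K_I\subseteq B(x_I,3r_I)$ of radius at least $\theta r_I$ with $Q(K_I)\ge\theta Q(I)$. Then*

$$Q\Big(\bigcup_{I\in\mathcal I}I\Big)\le C(d,\theta)\,Q\Big(\bigcup_{I\in\mathcal I}2K_I\Big).$$

PROOF. Let $U=\bigcup_I2K_I$, and let $\mathcal I'$ consist of the cubes not contained in $U$. If $K_I$ meets $K_{I'}$ and $4r_I\le\theta r_{I'}$, then $I\subseteq2K_{I'}$. Hence the cubes of $\mathcal I'$ whose balls contain a given point have sizes within a factor $4/\theta$ of each other. There are boundedly many of each size, so these balls have bounded overlap. Therefore

$$Q\Big(\bigcup_II\Big)\le Q(U)+\theta^{-1}\sum_{I\in\mathcal I'}Q(K_I)\le C\,Q(U).\qquad\square$$

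LEMMA 12. *Let $Q$ be $\kappa$-spread, and let $f=u-b$ with $u\in B^s_{p,p}$ and a constant $b\ge0$. There are a disjoint family $\mathcal J\subseteq\mathcal D$, whose triples $3J$ have bounded overlap, and numbers $(c_J)_{J\in\mathcal J}$ such that*

$$0\le c_J\le\min_{4J}f,\qquad |c|_\nu\le C\|u\|_{s,p},\qquad Qf\le C\sum_{J\in\mathcal J}Q(J)c_J .$$

*The constants depend only on $d,s,p,\kappa$.*

PROOF. Let $M\ge8$ be a power of two, to be chosen below. Put $A=8\sqrt d\,M$ and take $t_J$ from (F1). If $4J'\subseteq4J$, then $AJ'\subseteq AJ$, and so $t_{J'}\le t_J$.

Call $J$ *high* if $\min_{4J}f>t_J$, and let $\mathcal J$ be the family of maximal high cubes. Lemma 9 gives disjointness and bounded overlap of the triples. Since $f$ is continuous and $t_J=O(h_J^\nu)$, the family covers $\{f>0\}$. Since $f\le|u|$, every high cube has $h_J<1/A$.

For $J\in\mathcal J$, set

$$c_J=\min\Big\{\min_{4J}f,\ t_{\hat J}\Big\}.$$

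The first two assertions follow from this definition and (F1). We also have $t_J\le c_J$. Because $4J\subseteq4\hat J$ and $\hat J$ is not high, there is $z_J\in4\hat J$ with $f(z_J)\le c_J$.

Fix $J\in\mathcal J$ with $Q(J)>0$. Let $\pi$ be a polynomial of degree less than $k$ with $|f-\pi|\le t_J$ on $AJ$. Let $I$ be the dyadic ancestor of $J$ with side $Mh_J$. Then $r_I\le1$ and

$$4\hat J\subseteq B(x_I,3r_I)\subseteq AJ.$$

Apply Lemma 10 to $\pi$ on $B(x_I,r_I)$. Call the resulting ball $K_J$, and put $v_J=\min_{2K_J}|f|$. Then

$$[\pi]_{x_I,r_I}\le\theta^{-1}(v_J+t_J).$$

For $x\in J$ we have $|x-z_J|\le16r_I/M$. Hence

$$f(x)\le f(z_J)+2t_J+|\pi(x)-\pi(z_J)|\le C_1c_J+\frac{C_1}Mv_J, \tag{A.3}$$

where $C_1$ does not depend on $M$.

For $y>0$, consider the cubes $J$ with $v_J>y$. For each distinct ancestor $I$ that occurs, keep one of the associated balls $K_J$. The doubles of these balls lie in $\{|f|>y\}$. Since the cubes $J$ are disjoint, Lemma 11 gives

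$$\sum_{J:\,v_J>y}Q(J)\le C_2\,Q\{|f|>y\},$$

where $C_2$ does not depend on $M$ either. Integrating over $y$ gives $\sum_JQ(J)v_J\le C_2Q|f|$.

Now choose $M\ge2C_1C_2$. Integrating (A.3) yields

$$Qf_+\le C_1\sum_JQ(J)c_J+\tfrac12Q|f|.$$

Since $f$ is bounded and $Qf=2Qf_+-Q|f|$, the third assertion follows. $\square$

PROOF OF THM. 2. Write $f=u+b$ with $b$ constant and $\|u\|_{s,p}\le2\|f\|$.

If $b\le0$, apply Lemma 12 and take $g=C\sum_Jc_J\psi_J$. Then $Qg\ge Qf$. By (F2), $\|g\|_{s,p}\lesssim\|u\|_{s,p}$. Bounded overlap and $c_J\le\min_{4J}f$ give $0\le g\lesssim f_+$.

If $b>0$, let $\mathcal A$ be the family of unit dyadic cubes on which $\sup|u|\ge b/2$. Take a smooth partition of unity at unit scale, and let $\chi$ be the sum of those members whose supports meet $\bigcup\mathcal A$. Then $0\le\chi\le1$ and $\chi=1$ on $\bigcup\mathcal A$. By (F2), and (F1) with $A=1$, we have $\|b\chi\|_{s,p}\lesssim\|u\|_{s,p}$.

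Apply the first case to $f_1=u+b\chi$, which lies in $B^s_{p,p}$ and satisfies $f_1\le f$. Call the result $g_1$, and put $g=g_1+b(1-\chi)$. Outside $\bigcup\mathcal A$ we have $f\ge b/2$, so $0\le b(1-\chi)\le2f_+$ everywhere. Thus

$$0\le g\lesssim f_+,\qquad \|g\|\le\|g_1\|_{s,p}+\|b\chi\|_{s,p}\lesssim\|f\|,\qquad Qg\ge Qf.$$

This is (2.2), and Thm. 1 completes the proof. $\square$

PROOF OF THM. 3. Sufficiency is Thm. 2. For necessity, note that finiteness of $\Pi$ is unchanged by passing to an equivalent norm, so we may use the wavelet norm. Its unit ball is uniformly bounded, equicontinuous, and closed under pointwise limits by Fatou's lemma. The compactness condition of Thm. 1 therefore holds.

Suppose that $\Pi=\Pi(Q)<\infty$ and that $Q$ is not spread. For arbitrarily small $\kappa$, Def. 2 fails at some $x,h,H$. Choose $x'\in B(x,h)$ in the support of $Q$ with

$$q:=Q(B(x',h/2))\gtrsim Q(B(x,h))>0.$$

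Let $B'=B(x',h)$, and let $\ell$ be the signed distance to $H$ divided by $h$. By doubling and the failure of Def. 2,

$$Q(B')\lesssim q,\qquad Q(B'\cap\{|\ell|\ge\kappa\})\lesssim\kappa q.$$

For small $\kappa$, the ball $B(x',h/2)$ therefore meets $\{|\ell|<\kappa\}$. So $|\ell|\le2$ on $B'$, and $\int_{B'}|\ell|\,dQ\lesssim\kappa q$.

Put $\delta=\sqrt\kappa$ and $f=(\delta-\ell)\chi$. Here $0\le\chi\le1$ is a rescaled smooth bump, supported in $B'$ and equal to one on $B(x',h/2)$. Then $\|f\|\lesssim h^{-\nu}$ by (F2), and $Qf\ge\delta q/2$ for small $\kappa$.

The function $g$ from (2.2) vanishes outside $B'$ and on the half-space $\{\ell\ge\delta\}$. At a point outside that half-space, take a $k$th difference whose first step lands on the nearest point of the half-space. All terms but one vanish, so (F3) gives $|g|\lesssim\Pi(\delta-\ell)_+^\nu$. Consequently

$$\delta q/2\le Qg\lesssim\Pi(\delta^\nu+\delta^2)\,q.$$

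Since $\nu>1$, this fails for small $\delta$. $\square$

PROOF OF THM. 4. Up to a constant, the squared RKHS norm of $u$ is $\int|\hat u(\omega)|^2/\varphi(|\omega|)\,d\omega$. Since $\varphi$ is bounded, the RKHS lies in $L^2$.

Fix a nonzero Schwartz function $\chi\ge0$ whose Fourier transform is supported in the unit ball. It is analytic, so $Q\chi>0$. Let

$$f(x)=\chi(x)\big(\tfrac12+\cos\xi x_1\big).$$

For large $\xi$ we have $\|f\|^2\lesssim1/\varphi(2\xi)$, and $Qf\ge Q\chi/4$ by the Riemann–Lebesgue lemma.

The function $g$ from (2.2) vanishes on $E=\{\cos\xi x_1\le-1/2\}$. This set has infinite measure, so the constant part of $g$ is zero. Since $Q$ has a square-integrable density, $\|g\|_{L^2}\gtrsim Qg\gtrsim1$.

The Logvinenko–Sereda theorem [18] states that if a set occupies a fixed positive fraction of every cube of some fixed size, then the $L^2$ norm of a function with spectrum in a fixed ball is at most a constant times its $L^2$ norm on that set. Let $g_1$ be the part of $g$ with frequencies $|\omega|\le4\xi$. After rescaling by $\xi$, the theorem gives

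$$\|g_1\|_{L^2}\lesssim\|g_1\|_{L^2(E)}=\|g-g_1\|_{L^2(E)},$$

uniformly in $\xi$. Thus $\|g-g_1\|_{L^2}\gtrsim1$, and

$$1/\varphi(4\xi)\lesssim\|g\|^2\lesssim\Pi(Q)^2/\varphi(2\xi).\qquad\square$$

PROOF OF THM. 5. Changing the target from $Q$ to $Q_n$ changes each $\mathfrak E$ by at most $\Delta_n$. Together with $\Pi\ge1$, this gives (3.1).

Write $e=\mathfrak E_{Q_n}(\mathcal W^{\rm general})$. By (A.1), there are functions $f$ with $\|f\|^2+N(f^2)/\lambda\le1$ and $Q_nf$ arbitrarily close to $e$. Under $f_0=\pm\gamma f$, the laws of the data are within total variation $2\Phi(1)-1<3/4$. The two-point bound shows that every estimator of $Q_nf_0$ has worst-case CMSE at least $\gamma^2e^2/4$. SATT also contains the average of the treated units' $\epsilon_i$, which is independent of the data. Hence

$$\mathcal R\ge\gamma^2e^2/4+\sigma^2/n_1.$$

Combining this with (2.1) and (3.1) proves (a).

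The error $\hat\tau_W-\mathrm{SATT}$ is Gaussian, with absolute mean at most $\gamma\mathfrak B(W)$ and variance $\sigma^2(\|W\|_2^2+1/n_1)$. This gives the coverage in (b). By (3.1), the length is at most $C_\alpha\Pi(\gamma e+\sigma/\sqrt{n_1}+\gamma\Delta_n)$.

Now take any valid interval. For $0\le t\le1/2$, the joint law of the data and the treated units' $\epsilon_i$ under $f_0=t\gamma f$ is within total variation $1/5$ of that under $f_0=0$. So under $f_0=0$, the interval contains $\mathrm{SATT}-t\gamma Q_nf$ with probability at least $3/10$. Integrating over $t$ gives $\mathcal L\gtrsim\gamma e$. Given the data, SATT has density at most $\sqrt{n_1}/(\sigma\sqrt{2\pi})$, so also $\mathcal L\gtrsim\sigma/\sqrt{n_1}$. This proves (b). $\square$

For the remaining proofs we are in the setting of Sec. 4 and use two more lemmas.

LEMMA 13. *For every $f\in\mathcal F$ there are a disjoint family $\mathcal J\subseteq\mathcal D$, whose triples have bounded overlap, and numbers $0\le c_J\le\min_{4J}f$ with $|c|_\nu\lesssim\|f\|$, such that*

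$$Qf\le\frac3{n_0}N(f_+)+C\sum_{J\in\mathcal J}Q(J)c_J .$$

PROOF. Write $f=u+b$ with $\|u\|_{s,2}\lesssim\|f\|$. If $b\le0$, use Lemma 12. If $b>2\sup|u|$, then $b/2\le f\le3b/2$, and the first term suffices.

Otherwise, fix a smooth, compactly supported $0\le\chi\le1$ that equals one on the support of $Q$. The function $u+b\chi$ is at most $f$, has the same $Q$-mean, and has Besov norm $\lesssim\|f\|$. Apply Lemma 12 to it. $\square$

LEMMA 14. *If $J\in\mathcal D$ is not sparse for a finite measure $\mu$, then*

$$\frac{\lambda\,Q(J)^2}{\mu(3J)}\lesssim\sum_{J'\subseteq J,\ J'\ \mathrm{sparse}}Q(J')^2h_{J'}^{2\nu}.$$

PROOF. There are finitely many nonsparse cubes $I\subseteq J$. Go through them in order of increasing size, selecting a cube when its triple misses the triples of all cubes already selected. Every unselected cube has a triple meeting that of a selected cube no larger than itself. A selected cube accounts in this way for boundedly many cubes of each size. Summing a geometric series,

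$$\sum_{I\subseteq J\ \text{nonsparse}}h_I^{-2\nu}\lesssim\sum_{I\ \text{selected}}h_I^{-2\nu}\le\sum_{I\ \text{selected}}\frac{\mu(3I)}\lambda\le\frac{\mu(3J)}\lambda.$$

The maximal sparse subcubes $J'$ partition $J$, and each is a child of a nonsparse cube. So $\sum h_{J'}^{-2\nu}\lesssim\mu(3J)/\lambda$. Apply Cauchy–Schwarz to $Q(J)=\sum Q(J')$. $\square$

PROOF OF THM. 6. *Lower bound.* Weights with finite imbalance sum to one, so $\lambda\|W\|_2^2\ge\lambda/n_0$.

Let $\mathcal S$ be the family of maximal sparse cubes, and put $S=\sum_{J\in\mathcal S}Q(J)^2h_J^{2\nu}$. Summing over the levels below each maximal cube gives $S\asymp\Lambda_\lambda(\mu)$. By Lemma 9, the doubles of the cubes in $\mathcal S$ have bounded overlap. Together with (F2), this shows that $f=\sum_{J\in\mathcal S}Q(J)h_J^{2\nu}\psi_J$ satisfies

$$Qf\ge S,\qquad \|f\|^2\lesssim S,\qquad \lambda^{-1}\mu(f^2)\lesssim S. \tag{A.4}$$

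Insert a small fixed multiple of $f$ in (A.1), and take expectations in random design. This gives $\mathfrak E_Q^2(\mathcal W^{\rm general})\gtrsim S$.

*Upper bound in fixed design.* For any $f$, take the cubes and coefficients of Lemma 13, and put $b_J=h_J^{-2\nu}+N(3J)/\lambda$. Then

$$\sum_Jb_Jc_J^2\lesssim\|f\|^2+\lambda^{-1}N(f_+^2),\qquad \sum_J\frac{Q(J)^2}{b_J}\lesssim\Lambda_\lambda(N).$$

The first bound uses bounded overlap. The second uses disjointness, with $b_J\ge h_J^{-2\nu}$ for sparse cubes and Lemma 14 for the others. By Cauchy–Schwarz,

$$(Qf)_+^2\lesssim\{\lambda/n_0+\Lambda_\lambda(N)\}\{\|f\|^2+\lambda^{-1}N(f_+^2)\}.$$

By (A.1), this is the upper bound for the simplex.

*Upper bound in random design.* Halving $\lambda$ reduces $\mathfrak E_Q^2$ by at most a factor of two, so it suffices to bound $\mathbb E\Lambda_{\lambda/2}(N)$. Chernoff's bound gives $\mathbb P\{N(3J)<\mu(3J)/2\}\le e^{-\mu(3J)/8}$. Hence $\mathbb E\Lambda_{\lambda/2}(N)\le\Lambda_\lambda(\mu)+Z$, where

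$$Z:=\sum_{J\in\mathcal D}Q(J)^2h_J^{2\nu}e^{-\mu(3J)/8}\lesssim\Lambda_\lambda(\mu). \tag{A.5}$$

To verify (A.5), note that the sparse cubes contribute at most $\Lambda_\lambda(\mu)$. For the others, use $e^{-x/8}\le8/x$ and Lemma 14. Those of side $2^{-j}$ then contribute $\lesssim2^{-2j\nu}\Lambda_\lambda(\mu)/\lambda$, which is summable in $j$.

*Multisubsets.* Given simplex weights $W$, draw $n_0$ controls independently from $W$, and let $W'$ be their frequencies. On the simplex, $\mathfrak B$ is the RKHS distance between kernel means. Since the kernel has unit diagonal,

$$\mathbb E\,\mathfrak B^2(W')\le\mathfrak B^2(W)+1/n_0,\qquad \mathbb E\|W'\|_2^2\le\|W\|_2^2+1/n_0.$$

Some realization therefore increases the objective by at most $(1+\lambda)/n_0\lesssim\lambda/n_0$. $\square$

PROOF OF COR. 7. The upper bound follows from (2.1), Thm. 6, and $\mathbb E\Delta_n^2\le1/n_1$.

For the lower bound, rescale the nonrandom function in (A.4) so that $\|f\|^2+\mu(f^2)/\lambda\le1$ and $(Qf)^2\gtrsim\Lambda_\lambda(\mu)$. Given the treated covariates, the Kullback–Leibler divergence between the laws of the data under $\pm\gamma f$ is $2\mu(f^2)/\lambda\le2$. The two-point bound gives risk $\gtrsim\gamma^2\mathbb E(Q_nf)^2\ge\gamma^2(Qf)^2$.

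The same argument with the constant $f=\sqrt{\lambda/n_0}$ gives the term $\sigma^2/n_0$. The unobserved errors of the treated units give $\sigma^2/n_1$. $\square$

PROOF OF THM. 8. Let $R$ be the infimum in the statement.

*Lower bound.* Put $m=2\lambda/R$. If $m>n_0$, then $R<2\lambda/n_0$ and we are done. Otherwise $\Gamma:=\Gamma_m(\mu)\ge R/2$.

Let $f=\sum Q(J)h_J^{2\nu}\psi_J$, summed over the cubes with $\mu(3J)<mQ(J)$. Then

$$f\ge0,\qquad Qf\ge\Gamma,\qquad \|f\|^2\lesssim\Gamma,\qquad \mu f\le m\Gamma.$$

Thus $Nf\le2m\Gamma$ always in fixed design, and with probability at least $1/2$ in random design. On this event, a subset of size at least $4m$ has $Qf-\sum_iW_if(X_i)\ge\Gamma/2$, so $\mathfrak B^2(W)\gtrsim R$. A smaller subset has $\lambda\|W\|_2^2\ge\lambda/(4m)=R/8$.

*Upper bound in fixed design.* Fix $m\le n_0$. In Lemma 13, use $Q(J)\le N(3J)/m$ wherever it holds, and Cauchy–Schwarz on the remaining cubes. For some $C_1\ge1$ and all $f\in\mathcal F$, this gives

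$$Qf\le\frac{C_1}mN(f_+)+C_1\Gamma_m(N)^{1/2}\|f\|. \tag{A.6}$$

If $m<C_1$, a single control has objective at most $4+\lambda\lesssim\lambda/m$. Otherwise let $m'=\lfloor m/C_1\rfloor$, and let $\mathcal V$ be the set of simplex weights bounded by $1/m'$. Linear programming duality gives

$$\max_{W\in\mathcal V}\sum_iW_if(X_i)=\min_{c\in\mathbb R}\big\{c+N((f-c)_+)/m'\big\}.$$

Since $\|f-c\|=\|f\|$, the minimax theorem and (A.6) give

$$\min_{W\in\mathcal V}\mathfrak B(W)=\sup_{\|f\|\le1}\{Qf-N(f_+)/m'\}\le C_1\Gamma_m(N)^{1/2}.$$

Take a minimizer $W$. Select each control independently with probability $m'W_i$, and give each selected control weight $1/m'$. This moves the kernel mean by at most $1/m'$ in expected squared norm. The number selected has mean $m'$ and variance at most $m'$. So adding or removing controls to reach exactly $m'$ moves the kernel mean by at most another $1/m'$ in expected squared norm. Some subset of size $m'$ therefore has objective $\lesssim\Gamma_m(N)+\lambda/m$.

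*Upper bound in random design.* Apply the fixed-design bound with $m/2$. Chernoff's bound gives $\mathbb E\Gamma_{m/2}(N)\le\Gamma_m(\mu)+Z$, and $Z\lesssim S$ by (A.5).

It remains to bound $S$. A maximal sparse cube that is not counted in $\Gamma_m(\mu)$ satisfies

$$Q(J)h_J^{2\nu}\le\mu(3J)h_J^{2\nu}/m<\lambda/m.$$

These cubes are disjoint, so $S\le\Gamma_m(\mu)+\lambda/m$. Taking the infimum over $m$ completes the proof. $\square$
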